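# AN EXACT DISCOUNT FACTOR RESTRICTION FOR CYCLES OF MONOTONIC PATHS WITH REVISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner follows the best monotonic capital path and draws up a new one whenever it comes to rest. This study asks whether such a planner can fluctuate forever. We consider concave growth models with one state variable and a single-valued optimal policy. If the discount factor exceeds $1/3$, every monotonic path with revision converges to an optimal steady state, even when the optimal policy is chaotic. With strictly concave utility, this also holds at $1/3$. The constant is exact. At any fixed discount factor below $1/3$, every twice continuously differentiable interval map is, after rescaling, a return map of the revised policy in a strictly concave model whose optimal paths all converge. In strictly concave models, therefore, cycles of every period $n\ge2$ obey the same exact restriction $\rho<1/3$. We also give a Lyapunov function with a model-independent contraction factor per oscillation, and we determine the discount factors at which an expansive tent map can be a revised policy.

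**Keywords.** Chaos; Discount factor restriction; Monotonic path; Plan revision; Turnpike theorem.

**2020 MSC.** 91B62, 37E05.

## 1. INTRODUCTION

No fixed degree of patience makes the optimal paths of all concave growth models converge. The first chaotic examples, due to Boldrin and Montrucchio [2] and Deneckere and Pelikan [4], used very small discount factors, but Nishimura and Yano [15] obtained chaos with discount factors arbitrarily close to one. Patience does exclude particular forms of fluctuation. Following Sorger [17], Mitra [11] and Nishimura and Yano [16] showed that, under strict concavity, $(3-\sqrt5)/2\approx0.382$ is the exact bound on discount factors compatible with an optimal three-cycle. Under regularity conditions, the discount factor also bounds the topological entropy of the optimal policy [12, 14].

Akao [1] studied a planner who considers only increasing or decreasing paths. When the optimal policy is unimodal, the best such plan comes to rest in finite time, and the planner then typically wishes to move in the opposite direction. Akao examined the resulting revisions near the interior steady state. Assuming smoothness, he found this state locally stable if the discount factor $\rho$ is at least $1/9$, or if it is stable under the optimal policy [1, Proposition 3.7]. This leaves open whether a succession of monotonic plans can produce lasting cycles or chaos away from the steady state.

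This study shows that the answer changes at $\rho=1/3$. Take any concave one-state model whose optimal policy is single-valued. If $\rho>1/3$, every revised path converges to an optimal steady state. The result needs no differentiability, no restriction on the shape of the optimal policy, and no uniqueness of the steady state. It extends to $\rho=1/3$ when the best monotonic plan is unique.

Below $1/3$, revision can create fluctuations that the optimal policy does not have. For each such $\rho$, we construct strictly concave models that satisfy the standing assumptions of [1] and in which all optimal paths converge, while a return map of the revised policy is a prescribed $C^2$ map. This resembles the indeterminacy theorem of [2], except that the discount factor does not depend on the prescribed map. In particular, the discount factor places no bound on the entropy of the revised policy in this range, and three-cycles require no heavier discounting than two-cycles.

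Repeated revision of finite-horizon plans has been studied by Goldman [6] and Kaganovich [7], among others. Fagiano and Teel [5] analyze receding-horizon control with a freely chosen terminal steady state. Those works restrict the length of a plan, whereas here its direction is restricted. To our knowledge, the local result of [1] is the only earlier stability result for monotonic paths with revision.

Section 2 sets out the model. Section 3 gives the turnpike theorem, and Section 4 treats discount factors below $1/3$. Section 5 returns to the examples of [1]. The proofs are collected in the Appendix.

## 2. MODEL

### 2.1. Optimal growth model.

Let $\rho\in(0,1)$ and $D:=\{(x,y)\in[0,1]^2\mid y\le F(x)\}$. A path $\{x_t\}_{t\ge0}$ is feasible if $(x_{t-1},x_t)\in D$ for all $t\ge1$. Its value is $\sum_{t\ge1}\rho^{t-1}u(x_{t-1},x_t)$. Let $V_c(x)$ be the largest value attainable from $x_0=x$, and let $H_c(x)$ be the set of first steps of optimal paths. Throughout, a *model* is a triple $(F,u,\rho)$ with the following properties.

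- (A.1) $F:[0,1]\to[0,1]$ is continuous, concave, and nondecreasing, with $F(x)>x$ on $(0,1)$.
- (A.2) $u:D\to\mathbb R$ is continuous and concave.
- (A.3) $H_c(x)$ is a singleton $\{h_c(x)\}$ for every $x$.

Strict concavity of $u$ implies (A.3). A fixed point of $h_c$ is an *optimal steady state*. On the state space $[0,1]$, the standing assumptions of [1] add the following conditions. We use them only to show that our main counterexamples lie within that framework.

- (B) $F(0)=0$. The function $u$ is nonnegative, increasing in $x$, and strictly decreasing in $y$, and $u(x,x)$ is strictly increasing. There are $0<x^p<x^0<1$ such that $h_c$ strictly increases on $[0,x^p]$, strictly decreases on $[x^p,1]$, lies above the diagonal on $(0,x^0)$, and lies below it on $(x^0,1]$.

We write
$$\beta:=\frac{\rho}{1-\rho},\qquad S(x):=\frac{u(x,x)}{1-\rho}.$$
Thus $S(x)$ is the value of staying at $x$, and $\rho>1/3$ is equivalent to $\beta>1/2$.

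### 2.2. Monotonic path with revision.

As in [1], let $V_a(x)$ and $V_d(x)$ be the largest values of ascending (nondecreasing) and descending (nonincreasing) feasible paths from $x$. Put $\Gamma_a(x):=[x,F(x)]$ and $\Gamma_d(x):=[0,x]$. By standard dynamic programming [18, Chapter 4], both maxima are attained, both functions are continuous and concave, and
$$V_i(x)=\max_{y\in\Gamma_i(x)}\{u(x,y)+\rho V_i(y)\}\ge S(x),\qquad i=a,d.$$
Let $V_m:=\max\{V_a,V_d\}$. The first steps of the best monotonic paths form the set
$$H_m(x):=\bigcup_{i=a,d}\{y\in\Gamma_i(x)\mid u(x,y)+\rho V_i(y)=V_m(x)\}.\tag{2.1}$$
This correspondence has a closed graph. When it is single-valued, it is therefore a continuous function $h_m$, which we call the *revised policy*.

**Definition 2.1.** A *revised path* is a sequence with $x_{t+1}\in H_m(x_t)$ for all $t\ge0$.

Ties may be broken in any way.

## 3. TURNPIKE PROPERTY OF THE REVISED PATH

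We begin by classifying the states. The next result extends the classification in [1, Section 3] to models whose optimal policy need not be unimodal.

**Proposition 3.1.** *Each $x\in[0,1]$ is of exactly one of the following types.*

- **(a)** *Rising: $V_a(x)>V_d(x)=S(x)$ and $H_m(x)\subset(x,1]$.*
- **(b)** *Falling: $V_d(x)>V_a(x)=S(x)$ and $H_m(x)\subset[0,x)$.*
- **(c)** *Steady: $V_c(x)=S(x)$ and $H_m(x)=H_c(x)=\{x\}$.*

*If $x$ is not rising, the constant path is the only best ascending path from $x$. If $x$ is not falling, it is the only best descending path.*

A best ascending plan thus remains a best monotonic plan until it reaches a state that is not rising, and there it stops. The same holds for descending plans. Consequently, revising in every period, as in Definition 2.1, gives the same paths as revising only when a plan comes to rest.

The constant $1/3$ comes from a restriction on two states whose first steps pass each other.

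**Proposition 3.2.** *Suppose that $y'\le x<x'\le y$, where $y\in H_m(x)$ and $y'\in H_m(x')$. Then $\rho\le1/3$. If $H_m$ is single-valued, then $\rho<1/3$.*

This yields the first main result.

**Proposition 3.3** (Turnpike theorem). *Assume that $\rho>1/3$, or that $\rho=1/3$ and $H_m$ is single-valued. Every revised path has the following properties.*

- **(a)** *If $x_{s+1}>x_s$, then $x_t>x_s$ for all $t>s$. If $x_{s+1}<x_s$, then $x_t<x_s$ for all $t>s$.*
- **(b)** *The path converges to an optimal steady state.*

By Proposition 3.1, $H_m$ is single-valued whenever $u$ is strictly concave. Part (a) says that successive troughs rise and successive peaks fall.

To measure the damping, we use the value loss of turnpike theory [10]. For an optimal steady state $z\in(0,1)$, there is a price $p$ such that
$$f(x,y):=u(z,z)+p(x-z)-\rho p(y-z)-u(x,y)\ge0\quad\text{on }D\tag{3.1}$$
(see Section 6.4). Define
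$$\Delta(x):=f(x,x),\qquad L(x):=\frac{\Delta(x)}{\sqrt{|x-z|}}\quad(x\ne z),\qquad L(z):=0.$$

**Proposition 3.4.** *Let $z\in(0,1)$ be an optimal steady state.*

- **(a)** *Let $y\in H_m(x)$. Suppose that $z$ lies strictly between $x$ and $y$, and that one of $x,y$ is rising and the other falling. Then*
$$\beta\,\Delta(y)\le\frac{|y-z|}{|y-x|}\,\Delta(x),\tag{3.2}$$
*with strict inequality if $H_m(x)=\{y\}$.*
- **(b)** *Let $\rho>1/3$, and let $\{x_t\}$ be a revised path with limit $z$. If $N(t)$ of its first $t$ steps strictly cross $z$, then*
$$\Delta(x_t)\le L(x_t)\le\left(\frac{1-\rho}{2\rho}\right)^{N(t)}L(x_0).$$

The last result of this section marks two limits of Proposition 3.3. Say that a path has *at most one turning point* if it is monotonic up to some date and monotonic from that date on.

**Proposition 3.5.** *Let $F\equiv1$ and $u(x,y)=-|x+y-1|$.*

- **(a)** *If $\rho=1/3$, then $1-x\in H_m(x)$ for every $x$.*
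- **(b)** *Let $\rho\in[1/3,1)$. A planner who, in every period, takes the first step of a best path with at most one turning point follows $x_{t+1}=1-x_t$.*

By (a), single-valuedness cannot be dropped at $\rho=1/3$. By (b), if plans may turn even once and are revised in every period, no threshold below one guarantees convergence.

## 4. CYCLES AND CHAOS

### 4.1. Indeterminacy below the threshold.

The second main result shows how far Proposition 3.3 fails when $\rho<1/3$.

**Proposition 4.1** (Indeterminacy). *Let $0<\rho<1/3$, let $n\ge2$, and let $g:[0,1]\to[0,1]$ be twice continuously differentiable. There are a model with discount factor $\rho$, with strictly concave $u$ and satisfying (B), and a nondegenerate closed interval $I$ such that:*

- **(a)** *Every optimal path from $x>0$ converges to the interior steady state $x^0$, and $h_m=h_c$ near $x^0$.*
- **(b)** *Every revised path from $I$ first returns to $I$ after $n$ periods, and $h_m^n|_I$ equals $g$ up to an affine change of variable.*

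**Corollary 4.2.**

- **(a)** *For each $\rho<1/3$, the model in Proposition 4.1 can be chosen, through the choice of $n$ and $g$, so that $h_m$ has cycles of all periods and topological entropy above any given number.*
- **(b)** *Fix $n\ge2$. A model with strictly concave utility, discount factor $\rho$, and a revised path of least period $n$ exists if and only if $\rho<1/3$. This remains true if $u$ is required to be $C^\infty$.*

The difference between the local constant $1/9$ of [1] and the global constant $1/3$ is therefore not due to a lack of smoothness.

### 4.2. Tent maps.

Mitra and Sorger [13] found the exact discount factors at which the standard tent map and the logistic map are optimal policies of strictly concave models. We answer the corresponding question for revised policies and the family of tent maps used in [15]:
$$\tau(x):=\min\{\mu x,\ 1-\lambda(x-1/\mu)\},\qquad \mu>1,\quad 0<\lambda\le\frac{\mu}{\mu-1}.\tag{4.1}$$

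**Proposition 4.3.** *Let $\lambda\ge1$ in (4.1). A model with discount factor $\rho$ and $H_m(x)=\{\tau(x)\}$ for all $x$ exists if and only if*
$$\rho<\frac1{2+\lambda}.$$
*In that case, $u$ can be taken strictly concave.*

For $\lambda=\mu/(\mu-1)$, the map $\tau$ has two full linear branches, so it preserves Lebesgue measure and is ergodic. Its threshold $(\mu-1)/(3\mu-2)$ tends to $1/3$ as $\mu\to\infty$. Hence, for every $\rho<1/3$, there is a strictly concave model in which almost every revised path is uniformly distributed over $[0,1]$. We do not claim that these models satisfy (B).

## 5. DISCUSSION

Akao [1] computes value losses for several models with chaotic optimal policies. His nine Nishimura–Yano cases have discount factors between about $0.366$ and $0.996$. By Proposition 3.3, revision leads to a steady state in all nine, from every initial stock. Chaos survives revision, however, in the model of Deneckere and Pelikan [4].

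**Proposition 5.1.** *Let $F\equiv1$, $\rho=1/100$, and*
$$u(x,y)=xy-x^2y-\tfrac13y-\tfrac3{40}y^2+\tfrac{100}3x-7x^2+4x^3-2x^4.$$
*Then $h_m$ has cycles of all periods.*

At an annual discount rate of three percent, $\rho=1/3$ corresponds to a period of about 37 years. Within the models considered here, monotonic planning therefore cannot sustain a business cycle when decisions are taken yearly, or even once a generation. Optimal planning can do so. Thus, although the two kinds of planning may yield nearly the same value, as in the computations of [1], their long-run predictions can differ sharply.

Under heavier discounting, the comparison can be reversed. Proposition 4.1 shows that global stability of the optimal steady state need not pass to the revised policy.

The proof of the turnpike theorem uses the order of the real line. We leave open which restrictions on plans, if any, give a model-independent threshold when there are several capital goods.

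## 6. APPENDIX

### 6.1. Proposition 3.1.

If $x=0=F(0)$, only the constant path is feasible and $x$ is steady. Exclude this case.

We use the discounted averaging familiar from the theory of the discounted golden rule [8]. Define the concave function $\chi(y):=u(x+\rho(y-x),y)$ on the interval where its argument belongs to $D$. For a feasible path from $x$, put $\bar y:=(1-\rho)\sum_{t\ge1}\rho^{t-1}x_t$. Then
$$(1-\rho)\sum_{t\ge1}\rho^{t-1}(x_{t-1},x_t)=(x+\rho(\bar y-x),\bar y),$$
and Jensen's inequality gives
$$\sum_{t\ge1}\rho^{t-1}u(x_{t-1},x_t)\le\frac{\chi(\bar y)}{1-\rho}.\tag{6.1}$$

Suppose first that $x$ maximizes $\chi$. Then $V_c(x)=S(x)$ by (6.1). Every best ascending or descending path is optimal, and so it is constant by (A.3). Thus $x$ is steady.

Suppose next that $\chi(y)>\chi(x)$ for some $y>x$. By concavity, $\chi<\chi(x)$ to the left of $x$. By (6.1), every nonconstant descending path has value below $S(x)$.

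To show that $V_a(x)>S(x)$, let $u'(\xi_1,\xi_2)$ denote the directional derivative of $u$ at $(x,x)$. Concavity makes it greater than $-\infty$ in every feasible direction, and gives $u'(\rho,1)>0$. Fix $N\ge2$ and consider the ascending path
$$x_t=x+\varepsilon\rho^{-\min\{t,N\}},\qquad t\ge1.$$
It is feasible for small $\varepsilon>0$, because $x<1$ and $F(x)>x$. The right derivative of its value at $\varepsilon=0$ is
$$\frac{u'(0,1)}\rho+\frac{N-1}{\rho}\,u'(\rho,1)+\frac{u'(1,1)}{1-\rho}.$$
This is positive, possibly infinite, for large $N$. Hence $V_a(x)>S(x)=V_d(x)$. Moreover, $x\notin H_m(x)$, since $V_a(x)=u(x,x)+\rho V_a(x)$ would imply $V_a(x)=S(x)$. Thus $x$ is rising.

If $\chi(y)>\chi(x)$ for some $y<x$, the same argument with the signs reversed shows that $x$ is falling. The descending perturbation is feasible because $x>0$ and $D$ contains the part of the unit square below the diagonal. □

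### 6.2. Proposition 3.2.

By Proposition 3.1, $x$ is rising and $x'$ is falling. Let $\bar x:=(x+x')/2$. The function $\varphi(w):=u(x,w)+\rho V_a(w)$ is concave on $\Gamma_a(x)$. Its set of maximizers is $H_m(x)$, which contains $y\ge x'$ and does not contain $x$. Therefore
$$\varphi(x')>\varphi(x),\qquad \varphi(x')\ge\varphi(\bar x),$$
and the second inequality is strict if the maximizer is unique. Since $V_a(x')=S(x')$ and $V_a\ge S$ everywhere,
$$u(x,x')+\beta u(x',x')>(1+\beta)u(x,x),\tag{6.2}$$
$$u(x,x')+\beta u(x',x')\ge u(x,\bar x)+\beta u(\bar x,\bar x).\tag{6.3}$$
The descending problem at $x'$ gives the same two inequalities with $x$ and $x'$ interchanged. Put
$$X:=u(x,x')+u(x',x),\qquad Y:=u(x,x)+u(x',x').$$
Adding (6.2) to its counterpart gives $X>Y$. By concavity,
$$u(x,\bar x)+u(x',\bar x)\ge\frac{X+Y}2,\qquad 2u(\bar x,\bar x)\ge X.$$
Adding (6.3) to its counterpart therefore gives $X+\beta Y\ge(X+Y)/2+\beta X$, that is,
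$$\left(\tfrac12-\beta\right)(X-Y)\ge0.$$
Hence $\beta\le1/2$. If $H_m$ is single-valued, (6.3) is strict and $\beta<1/2$. □

### 6.3. Proposition 3.3.

We adapt the ordering argument associated with Coppel's theorem [3] on interval maps without two-cycles. Proposition 3.2 takes the place of the intermediate value theorem, which allows for ties.

(a) Suppose that $x_{s+1}>x_s$, and let $n>s$ be the first date with $x_n\le x_s$. Consider the finite set $Q:=\{x_s,\dots,x_{n-1}\}$. It contains no steady state, since otherwise the path would remain above $x_s$ forever. Its minimum $x_s$ is rising. Its maximum is falling, because the successor of that point on the path belongs to $Q\cup\{x_n\}$. Thus $Q$ has two neighboring elements $x<x'$ with $x$ rising and $x'$ falling.

Let $y$ and $y'$ be successors of $x$ and $x'$ on this part of the path. Both belong to $Q\cup\{x_n\}$, a set with no point in $(x,x')$. Since $y>x$ and $y'<x'$, we have $y\ge x'$ and $y'\le x$. This contradicts Proposition 3.2. The case $x_{s+1}<x_s$ is symmetric.

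(b) A path that is eventually monotonic converges. Any other path contains no steady state and switches between rising and falling states infinitely often. By (a), its rising states form an increasing sequence, its falling states form a decreasing sequence, and each of the former lies below each of the latter. Let $\alpha\le\omega$ be the two limits. Taking limits along the switches and using the closed graph of $H_m$, we obtain $\omega\in H_m(\alpha)$ and $\alpha\in H_m(\omega)$. Proposition 3.2 forces $\alpha=\omega$.

In either case, the limit $z$ satisfies $z\in H_m(z)$. It is an optimal steady state by Proposition 3.1. □

### 6.4. Proposition 3.4.

We first verify (3.1). By Section 6.1, $z$ maximizes the function $\chi$ associated with it, so $u'(\rho,1)\le0$ and $u'(-\rho,-1)\le0$ at $(z,z)$. This point is interior to $D$. The supergradients $(p,q)$ of $u$ there form a nonempty compact convex set, and $u'(\xi_1,\xi_2)$ is the minimum of $p\xi_1+q\xi_2$ over that set. Hence $\rho p+q$ takes both a nonpositive and a nonnegative value on the set, and so vanishes at some supergradient. This gives (3.1).

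The value of a feasible path equals
$$S(z)+p(x_0-z)-\sum_{t\ge1}\rho^{t-1}f(x_{t-1},x_t).$$
Call the last sum the *cost* of the path. The function $f$ is convex and nonnegative, with $f(z,z)=0$.

(a) By Proposition 3.1, $(x,y,y,\dots)$ is a best monotonic path. The path $(x,z,z,\dots)$ is also feasible and monotonic. With $\theta:=|y-z|/|y-x|$, we have $z=\theta x+(1-\theta)y$. Comparing costs,
$$f(x,y)+\beta\Delta(y)\le f(x,z)\le\theta\Delta(x)+(1-\theta)f(x,y).$$
Since $f(x,y)\ge0$, (3.2) follows. The first inequality is strict if $z\notin H_m(x)$.

(b) By Proposition 3.3, the rising states on the path lie below $z$, the falling states lie above $z$, and any steady state on the path equals $z$. Part (a) therefore applies to each step from $x$ to $y$ that crosses $z$, and gives
$$L(y)\le\frac{\sqrt{|x-z|\,|y-z|}}{\beta\,(|x-z|+|y-z|)}\,L(x)\le\frac{L(x)}{2\beta}.$$
At any other step from $x\ne z$, the point $y$ lies between $x$ and $z$. Convexity gives $\Delta(y)\le\Delta(x)|y-z|/|x-z|$, so $L(y)\le L(x)$. Finally, $\Delta\le L$ on $[0,1]$. □

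### 6.5. Proposition 3.5.

The optimal policy is $h_c(x)=1-x$, so (A.3) holds. Put $e_t:=x_t-1/2$. The planner minimizes the cost $\sum_{t\ge1}\rho^{t-1}|e_{t-1}+e_t|$. The case $e_0=0$ is trivial, and by symmetry we take $e_0>0$.

For $\rho\ge1/3$, every monotonic path costs at least $|e_0|$. Indeed, if $e_1\ge0$, the first term is already at least $e_0$. If $e_1<0$, the path is descending and costs at least $|e_0+e_1|+2\beta|e_1|\ge e_0$.

(a) When $\beta=1/2$, the path $(e_0,-e_0,-e_0,\dots)$ attains this bound.

(b) The path $(e_0,-e_0,0,0,\dots)$ has one turning point and costs $\rho e_0$. A path with $e_1\ge0$ costs more. Consider a path with $e_1<0$ and at most one turning point. If $e_2>e_1$, it is monotonic from date 1 on. Otherwise, $|e_1+e_2|\ge2|e_1|$. In both cases its cost is at least $|e_0+e_1|+\rho|e_1|$, which exceeds $\rho e_0$ unless $e_1=-e_0$. □

### 6.6. Proposition 4.1.

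For $\mu$ and $\lambda$ as in (4.1), put
$$F(x):=\min\{\mu x,1\},\qquad \ell(x):=1-\lambda(x-1/\mu),\qquad z:=\frac{1+\lambda/\mu}{1+\lambda},$$
$$v=v(x,y):=y-\ell(x)=(y-z)+\lambda(x-z).$$
Then $\tau=\min\{F,\ell\}$ and $\ell(z)=z$. Given a convex function $f_0$ on $\mathbb R^2$ and $\varepsilon>0$, define
$$f:=f_0+\varepsilon\{(x-z)^2+(y-z)^2\},\qquad u:=K+p(x-\rho y)-f.\tag{6.4}$$
This $u$ is strictly concave. Since $f$ is Lipschitz on $[0,1]^2$, we can choose $p$ and then $K$ so large that $u$ has the sign and monotonicity properties in (B).

The term $p(x-\rho y)$ contributes $px_0$ to the value of every path. Maximizing value is therefore the same as minimizing the cost $\sum_{t\ge1}\rho^{t-1}f(x_{t-1},x_t)$. Let $C_c$, $C_a$, and $C_d$ be the least costs of feasible, ascending, and descending paths. These functions are convex. Below, "slope" means a one-sided derivative.

**Lemma 6.1.** *Suppose that $f_0\ge|v|$ on $[0,1]^2$, with equality on the diagonal. Let $k$ satisfy $0\le k\le\ell$ on $[0,1]$ and $k=\ell$ on $[0,z]$. Suppose that, for each $x\in[0,1]$, the slope of $f_0(x,\cdot)$ is at most $-\gamma$ to the left of $k(x)$ and at least $\gamma$ to its right, where*
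$$\gamma>2\varepsilon+\beta(1+\lambda+4\varepsilon).$$
*Then $h_m=\min\{F,k\}$.*

*Proof.* We have $\Delta(y):=f(y,y)=(1+\lambda)|y-z|+2\varepsilon(y-z)^2$. Since $f_0\ge|v|$, each step of an ascending path from $y\ge z$ costs at least $\Delta(y)$. Hence $\rho C_a=\beta\Delta$ on $[z,1]$. Also, $C_a$ is convex, nonnegative, and zero at $z$, so it is nonincreasing on $[0,z]$.

It follows that $\varepsilon(y-z)^2+\rho C_a(y)$ has slope below $\gamma$ throughout $(0,1)$ and nonnegative slope on $(z,1)$. For $0<x<z$, we have $k(x)>z$. Thus $f(x,y)+\rho C_a(y)$ is strictly decreasing in $y$ to the left of $k(x)$ and strictly increasing to its right. Its unique minimizer on $\Gamma_a(x)$ is $\min\{F(x),k(x)\}>x$. In particular, $C_a(x)<\Delta(x)+\rho C_a(x)$, so $x$ is rising and this minimizer is $h_m(x)$.

Similarly, $\rho C_d=\beta\Delta$ on $[0,z]$, and $C_d$ is nondecreasing on $[z,1]$. For $x>z$, we have $0\le k(x)<z$. The same comparison of slopes shows that $x$ is falling and $h_m(x)=k(x)$. The states $0$ and $z$ are steady. □

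We now construct a model in which $h_m$ departs from a convergent tent map only near $x=1$. The construction adds a cost at low stocks that affects moving paths but leaves constant paths unchanged. A descending plan ends at rest and ignores this cost, whereas the optimal plan takes it into account.

*Step 1: Constants.* Since $\rho<1/3$, we can choose
$$2\beta<\gamma_1<\gamma_2<\gamma_3<1\quad\text{with}\quad\gamma_3>3\rho.$$
Choose $\varepsilon>0$ and $\delta\in(0,1/20)$ so small that
$$\gamma_1>2\varepsilon+\beta(2+4\varepsilon),\qquad \gamma_3>\max\{\gamma_2,3\rho\}+4\varepsilon,\tag{6.5}$$
$$(1+\gamma_1)\frac{1+\delta}{1-2\delta}<2,\qquad \frac{3\delta}\rho\le\frac{1-\gamma_3}2.\tag{6.6}$$
Let $\lambda:=1-\delta$ and $\mu>1/\delta$. Put
$$r:=\ell(\ell(1)),\qquad s:=1-\delta^2,\qquad I:=[s,1].$$
With $e:=\delta(1-1/\mu)$, we have $\ell(1)=1/\mu+e$, $r=1-\lambda e$, and $\ell(r)=1/\mu+(1+\lambda^2)e$. Therefore
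$$1/\mu<\ell(1)<\ell(r)<3\delta<\tfrac12<z<1-\delta<r<s.\tag{6.7}$$

Let $G(x):=s+\delta^2g((x-s)/\delta^2)$, the copy of $g$ on $I$. Define a continuous function $k$ by
$$k=\ell\ \text{ on }[0,r],\qquad k\text{ affine on }[r,s],\qquad k=\mu^{1-n}G\ \text{ on }I.$$
Since $k\le1/\mu<\ell(1)$ on $I$, we have $0\le k\le\ell$. Put
$$\sigma:=\frac{\ell(s)-k(s)}{s-r}>0,\qquad M:=\max_I|k''|.$$
As $\mu\to\infty$, we have $\sigma\to(1+\lambda\delta)/(1-2\delta)$, $M\to0$, and $k'(s+)\to0$. Using (6.6), fix $\mu$ so large that
$$(1+\gamma_1)(\sigma+M)\le2,\qquad |k'(s+)|\le\lambda.$$

*Step 2: The cost function.* With $t_+:=\max\{t,0\}$, define
$$B(x):=(1+\gamma_1)\left\{\sigma(x-r)_++\tfrac M2(x-s)_+^2\right\},\qquad E(x):=\frac{\gamma_2}\rho\,(\ell(r)-x)_+,$$
$$A(x):=B(x)-(1+\gamma_1)(\ell(x)-k(x)).$$
The functions $B$ and $E$ are convex, and $B$ has slope between $0$ and $2$ on $[0,\ell(0)]$. The function $A$ vanishes on $[0,s]$. On $I$, it satisfies
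$$A'(s+)=(1+\gamma_1)(\sigma+\lambda+k'(s+))\ge0,\qquad A''=(1+\gamma_1)(M+k'')\ge0.$$
So $A$ is convex, and we extend it to $\mathbb R$ along its tangent lines at $0$ and $1$. On $[0,1]$,
$$0\le A\le B\le2\delta,\qquad 0\le E\le3\delta/\rho.$$
Use in (6.4) the convex function
$$f_0(x,y):=\max\{v,\ A(x)-v,\ B(x)+\gamma_1v,\ B(x)+\gamma_3v,\ E(x)+\gamma_3|v|\}.$$
Clearly $f_0\ge|v|$ on $[0,1]^2$. For $0\le x\le r$, we have $A(x)=B(x)=0$, and so
$$f_0=\max\{|v|,\ E(x)+\gamma_3|v|\}.\tag{6.8}$$
For $r<x\le1$, we have $E(x)=0$, and $A(x)-v=B(x)+\gamma_1v$ exactly at $y=k(x)$. Hence
$$f_0=\begin{cases}A(x)-v&\text{if }y\le k(x),\\ B(x)+\gamma_1v&\text{if }k(x)\le y\le\ell(x),\\ \max\{v,\ B(x)+\gamma_3v\}&\text{if }y\ge\ell(x).\end{cases}\tag{6.9}$$
In both cases, $f_0(x,\ell(x))=B(x)+E(x)$.

*Step 3: The revised policy.* We check that $f_0=|v|$ on the diagonal. On $[\ell(r),r]$, this is immediate from (6.8). Outside that interval, (6.7) gives $|v(x,x)|>1/2$. By (6.6), both $B(x)$ and $E(x)$ are then at most $(1-\gamma_3)|v(x,x)|$, and the claim follows from (6.8) and (6.9).

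By (6.5), (6.8), and (6.9), Lemma 6.1 applies with $\gamma=\gamma_1$. Thus $h_m=\min\{F,k\}$. In particular, $h_m=\tau$ on $[0,r]$ and $h_m(x)=\mu x$ on $[0,1/\mu]$. For $x\in I$,
$$h_m^j(x)=\mu^{j-n}G(x),\qquad j=1,\dots,n.$$
The first $n-1$ of these points lie in $[0,1/\mu]$, and the last is $G(x)\in I$. This proves (b).

*Step 4: The optimal policy.* Define
$$W(x):=E(x)+B(x)+\gamma_2\lambda(x-r)_++\eta(x-z)^2,\qquad \eta:=\frac{\varepsilon(1+\lambda^2)}{1-\rho\lambda^2}.$$
Note that $\rho\eta\le2\beta\varepsilon\le\varepsilon$. For $x\in[0,1]$, consider $\psi_x(y):=f(x,y)+\rho W(y)$ on $[0,\ell(0)]$.

The term $(\varepsilon+\rho\eta)(y-z)^2$ in $\psi_x$ has slope at most $4\varepsilon$ in absolute value, and negative slope for $y<z$. The rest of $\rho W$ has slope in $[-\gamma_2,3\rho]$, equal to $-\gamma_2$ for $y<\ell(r)$. By (6.5), (6.8), and (6.9), the slope of $\psi_x$ is therefore

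- at least $\gamma_3-\gamma_2-4\varepsilon>0$ if $y>\ell(x)$;
- at most $-\gamma_3+3\rho+4\varepsilon<0$ if $y<\ell(x)$ and $x\le r$;
- at most $\gamma_1-\gamma_2<0$ if $y<\ell(x)$ and $x>r$, because then $y<\ell(r)<z$.

So $\psi_x$ is minimized at $\ell(x)$. We have $\rho E(\ell(x))=\gamma_2\lambda(x-r)_+$ and $\varepsilon(1+\lambda^2)+\rho\eta\lambda^2=\eta$. It follows that
$$\psi_x(y)\ge\psi_x(\ell(x))=W(x)+\rho\{B(\ell(x))+\gamma_2\lambda(\ell(x)-r)_+\}\ge W(x).$$
The expression in braces vanishes for $x\in J:=[\ell(1),1]$.

Summing this inequality with discounting along a feasible path gives $C_c\ge W$. The interval $J$ is invariant under $\ell$, and orbits of $\ell$ in $J$ are feasible and attain equality. Hence $C_c=W$ and $h_c=\ell$ on $J$.

Now let $x<\ell(1)$. The function $C_c$ is convex, nonnegative, and zero at $z$, so it is nonincreasing on $[0,z]$. By (6.8), the objective $f(x,y)+\rho C_c(y)$ is strictly decreasing on $[0,z]$. On $[z,1]$, it equals $\psi_x$. Its minimizer over $[0,F(x)]$ is therefore $\min\{F(x),\ell(x)\}$.

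We have shown that $h_c=\tau$ on $[0,1]$, so (B) holds with $x^p=1/\mu$ and $x^0=z$. Every orbit of $\tau$ from $x>0$ enters $[1/\mu,1]$. This interval is invariant, and $\tau$ contracts it by the factor $\lambda<1$. This proves (a). □

### 6.7. Corollary 4.2.

We use the theorem of Li and Yorke [9]: a continuous interval map $h$ has cycles of all periods if it has a three-cycle, or a point $x$ with $h^3(x)\le x<h(x)<h^2(x)$.

(a) Apply Proposition 4.1 with $n=3$. A fixed point of $g$ gives a three-cycle of $h_m$, and hence cycles of all periods. The map $g(x)=\sin^2(\pi Nx)$ has $2N$ full branches, so its topological entropy is at least $\log2N$. With this choice, the entropy of $h_m$ is at least $\frac13\log2N$.

(b) Necessity follows from Proposition 3.3, and sufficiency from (a). For the smooth case, take the model of Section 6.6 with $n=3$ and $g\equiv1/2$. Mollifying $f_0$ in (6.4) gives strictly concave $C^\infty$ utilities $u_j$ that converge to $u$ uniformly on $D$. Their ascending and descending value functions converge uniformly as well.

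Let $h_{m,j}$ be the corresponding revised policies. If $x_j\to x$ and $h_{m,j}(x_j)\to y$ along a subsequence, then (2.1) gives $y\in H_m(x)=\{h_m(x)\}$. By compactness, $h_{m,j}\to h_m$ uniformly. The map $h_m^3$ sends $I$ to its midpoint. Thus, for large $j$, we have $h_{m,j}^3(I)\subset I$ and $h_{m,j}(I)\cap I=\emptyset$. So $h_{m,j}$ has a three-cycle, and hence cycles of all periods. □

### 6.8. Proposition 4.3.

The inequality $\rho<1/(2+\lambda)$ is equivalent to $\beta(1+\lambda)<1$. If it holds, apply Lemma 6.1 with $f_0=|v|$, $k=\ell$, $\gamma=1$, and small $\varepsilon$. This gives a strictly concave model with $h_m=\tau$.

Conversely, suppose that $H_m(x)=\{\tau(x)\}$ for all $x$. The interior fixed point $z$ of $\tau$ is an optimal steady state by Proposition 3.1. The states just below $z$ are rising, and those just above it are falling. For $x\ne z$ close to $z$, Proposition 3.4(a) gives
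$$0\le\Delta(\tau(x))<\frac{\lambda}{\beta(1+\lambda)}\,\Delta(x).$$
In particular, $\Delta(x)>0$. Since $\tau^2(x)-z=\lambda^2(x-z)$ and $\lambda\ge1$, convexity and $\Delta(z)=0$ imply $\Delta(\tau^2(x))\ge\lambda^2\Delta(x)$. Applying the preceding inequality twice,
$$\lambda^2\Delta(x)\le\Delta(\tau^2(x))<\frac{\lambda^2}{\beta^2(1+\lambda)^2}\,\Delta(x).$$
Hence $\beta(1+\lambda)<1$. □

### 6.9. Proposition 5.1.

On $[0,1]^2$, we have $u_{11}\le-8$, $u_{22}=-3/20$, and $|u_{12}|\le1$. Thus $u$ is strictly concave. Since $\beta=1/99$,
$$99\,\frac{\partial}{\partial y}\{u(x,y)+\beta u(y,y)\}=99x(1-x)-P(y),\qquad P(y):=27y-9y^2+8y^3,$$
where $P$ is strictly increasing. At $y=x$, this expression equals
$$100\,(\rho u_1+u_2)(x,x)=x(72-90x-8x^2).$$
By Section 6.1, the states in $(0,3/4)$ are rising and those in $(3/4,1]$ are falling. Hence $V_a=S$ on $[3/4,1]$ and $V_d=S$ on $[0,3/4]$.

We have $P(0.961)<24.74<99/4<P(1)$. The root $b\in(0.961,1)$ of $P(b)=99/4$ satisfies the first-order condition of the concave ascending problem at $1/2$. Thus $h_m(1/2)=b$. Likewise,
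$$0<99b(1-b)<3.72<3.77<P(0.146),$$
so the descending problem at $b$ gives $h_m(b)<0.146$.

Near $x=1/2$, the concave function $V_a$ lies above the smooth function $u(x,b)+\rho S(b)$ and touches it at $1/2$. Therefore $V_a'(1/2)=u_1(1/2,b)=85/3$. Let $\hat x:=(2-\sqrt2)/4>0.146$, so that $\hat x(1-\hat x)=1/8$. Then
$$u_2(\hat x,1/2)+\rho V_a'(1/2)=-\tfrac{17}{60}+\tfrac{17}{60}=0,$$
and $h_m(\hat x)=1/2$. We conclude that
$$h_m^3(\hat x)<\hat x<h_m(\hat x)<h_m^2(\hat x),$$
and the theorem of Li and Yorke gives cycles of all periods. □
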